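# The Retrieval Rate of Hashing via Uncorrelated Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based hashing asks for independent bits, but usually settles for uncorrelated projections. The two requirements agree for Gaussian data. We ask what the substitution costs for other data, and answer the question for the class of log-concave distributions. The retrieval rate is the probability that two independent points receive $k$-bit codes within a given Hamming distance. At distance $k/2-\Delta$, we prove that its worst-case value is of order
$$\exp\big(-\Theta(\min\{\Delta^2/k,\sqrt{\Delta}\})\big),$$
with universal constants. Uncorrelated projections therefore give the exponent of independent bits, up to a constant factor, down to rates of $\exp(-\Theta(k^{1/3}))$ and no further. We also show that the covariance matrix of the bits has bounded spectral moments of every order.

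## Introduction

A hashing method for approximate nearest neighbor search must retrieve the items that resemble a query while rejecting almost everything else. The second task is measured by the retrieval rate (RR), the denominator of the precision. Sohn, Kim, and Kim (2016) observed that all codes with balanced and independent bits have the same RR. Because that constraint is hard to handle, their uncorrelated component analysis (UCA) only decorrelates the projections that are thresholded. It is then natural to ask how large RR can become. Two lines of work bear on this question.

**Decorrelation-based hashing:** Spectral hashing (Weiss, Torralba, and Fergus 2008) and iterative quantization (Gong and Lazebnik 2011) start from similar relaxations. Later analyses treat the codes of nearby points (Morvan et al. 2018) or use a Gaussian model (Ishikawa, Sato, and Ambai 2015; Xiao 2026). For Gaussian data, uncorrelated projections are independent, so our question does not arise.

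**Log-concave distributions:** This class contains the Gaussian and Laplace laws and the uniform law on every convex body. Sharp estimates are known for the Euclidean norm (Paouris 2006; Klartag and Lehec 2025) and for the largest coordinates (Latała 2011). Hash bits are harder to treat because they jump in the middle of the distribution. Approximating the jumps by Lipschitz functions, as in Bobkov and Götze (2010), controls the number of ones only to within about $k^{2/3}$, even under a dimension-free Poincaré inequality. Independent bits fluctuate by $k^{1/2}$.

In this paper, we determine the worst-case RR of UCA codes for log-concave data at every threshold up to $k/2$. We first prove a variance inequality that applies directly to the bits, and use it to bound their correlations (**Step 1**). We then reveal the data through decreasing amounts of noise and bound all moments of the Hamming distance (**Step 2**). Explicit distributions show that the result is sharp.

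## Formulation

### Problem Formulation

Let $x\in\mathbb R^d$ have a log-concave density and mean zero. A matrix $W\in\mathbb R^{d\times k}$ is a UCA transformation if $y=W^Tx$ has a nonsingular diagonal covariance matrix. Rescaling its columns does not affect the code, so we assume that $y$ is *isotropic*: $E[yy^T]=I$. The vector $y$ is again log-concave.

We write the bits as $z_i=\operatorname{sgn}(y_i-b_i)$, where $b_i$ is the median of $y_i$. Thus $Ez=0$, and the bits have covariance matrix $G=E[zz^T]$.

The letters $c,C$ denote positive universal constants, and $C_q$ depends only on $q$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm.

### Formulation of the Retrieval Rate

Let $z'$ be the code of an independent data point. For an integer $0\le\gamma\le k/2$, put $\Delta=k/2-\gamma$. Then
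$$\mathrm{RR}(W,\gamma)=P[d_H(z,z')\le\gamma]=P[\langle z,z'\rangle\ge2\Delta].\tag{1}$$
Let $\mathrm{RR}^*(k,\gamma)$ be the supremum over all $d$, all log-concave data distributions, and all UCA transformations.

**Theorem 1.** *With $\psi=\min\{\Delta^2/k,\sqrt\Delta\}$,*
$$c\,e^{-C\psi}\le \mathrm{RR}^*(k,\gamma)\le C\,e^{-c\psi}.\tag{2}$$

The two expressions in $\psi$ meet at $\Delta=k^{2/3}$. In particular, fix a relative threshold $\gamma/k<1/2$ and require $\mathrm{RR}\le1/N$ for a database of size $N$. Independent bits need $k=\Theta(\log N)$. For UCA codes, $k=\Theta(\log^2N)$ is sufficient and, in the worst case, necessary.

**Theorem 2.** *For every $q\ge1$, $\operatorname{tr}G^q\le C_qk$.*

For $q=2$, this says that $\operatorname{Var}d_H(z,z')=\operatorname{tr}G^2/4$ is within a constant factor of the binomial variance.

### Known Results

A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$. It deviates from its mean by more than $u\sigma$ with probability at most $e^{1-u}$. An isotropic log-concave density on $\mathbb R^n$ is at most $(C\sqrt n)^n$. These facts are in Lovász and Vempala (2007).

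A density $e^{-V}$ is *$r$-strongly log-concave* if $V(y)-r|y|^2/2$ is convex. It then satisfies (Brascamp and Lieb 1976)
$$\operatorname{Var}f\le r^{-1}E|\nabla f|^2.\tag{3}$$

**Transport.** Any two probability densities $q_0,q_1$ on $\mathbb R^n$ have a coupling $(Y_0,Y_1)$ with the following property (McCann 1997). For $0<\lambda<1$, the point $Y_\lambda=(1-\lambda)Y_0+\lambda Y_1$ has a density $q_\lambda$, and almost surely
$$q_\lambda(Y_\lambda)\le q_0(Y_0)^{1-\lambda}q_1(Y_1)^\lambda.$$

We apply this to normalized restrictions of an $r$-strongly log-concave density $e^{-V}$, either to two sets or to two parallel hyperplanes. Let $\alpha_0,\alpha_1$ be the normalizing integrals, and let $\rho=|Y_1-Y_0|$. Strong convexity gives
$$e^{r\lambda(1-\lambda)\rho^2/2}\le\frac{e^{-V(Y_\lambda)}}{\alpha_0^{1-\lambda}\alpha_1^\lambda\, q_\lambda(Y_\lambda)}.$$
Hence, for $\phi\ge0$,
$$E\big[\phi(Y_\lambda)e^{r\lambda(1-\lambda)\rho^2/2}\big]\le\frac1{\min(\alpha_0,\alpha_1)}\int\phi\,e^{-V}.\tag{4}$$
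In the hyperplane case, the integral is over the hyperplane that contains $Y_\lambda$.

**Stochastic localization** (Eldan 2013). For the upper bounds, we may assume that $k$ is large. We may also assume that $y$ is bounded, since conditioning on a growing ball and restoring isotropy approximates the law of $z$.

Let $\theta_s=sy+\beta_s$, where $\beta$ is an independent Brownian motion, and let $\mathcal F_s$ be the filtration of $\theta$. Put $v_s=\theta_s/s$ and $v_\infty=y$. A subscript $s$ on $E$, $\operatorname{Var}$ or $\operatorname{Cov}$ means conditioning on $\mathcal F_s$.

The conditional law $\mu_s$ of $y$ is its original law reweighted by $e^{\langle\theta_s,y\rangle-s|y|^2/2}$. It is $s$-strongly log-concave. There is an $\mathcal F_s$-Brownian motion $w$ such that, for bounded $\phi$,
$$dE_s\phi(y)=\operatorname{Cov}_s(\phi(y),y)\,dw_s.\tag{5}$$

Write $A_s=\operatorname{Cov}_s y$, $\sigma_i(s)^2=\operatorname{Var}_s y_i$ and $m_s=E_sz$. By Eq. 3, $\|A_s\|\le1/s$. Let $P_s$ be the spectral projection of $A_s$ for the interval $[3,\infty)$, and let $n_s$ be its rank. We use two estimates:
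$$P\Big[\sup_{r\le s}\|A_r\|\ge2\Big]\le e^{-c/s}\qquad(0<s\le c/\log^2k),\tag{6}$$
$$En_s\le Ck\exp(-s^{-c})\le C_qks^q\qquad(0<s\le1).\tag{7}$$
Eq. 6 is proved in Klartag and Lehec (2024). Eq. 7 is due to Guan (2024), in the form given by Klartag and Lehec (2025).

Finally, a continuous martingale $X$ starting at zero satisfies (Barlow and Yor 1982)
$$\|X_\infty\|_p\le C\sqrt p\,\big\|[X]_\infty^{1/2}\big\|_p\qquad(p\ge2).\tag{8}$$

## Proposed Analysis

### Step 1: A Variance Inequality for Bits

The derivative of a bit is supported on a hyperplane. We therefore begin by bounding integrals over hyperplanes.

**Lemma 3.** *Let $\nu$ have a smooth, positive, $r$-strongly log-concave density $e^{-V}$, and let $\sigma^2=\operatorname{Var}_\nu y_i$. For every $b\in\mathbb R$ and $h\in C_c^\infty$,*
$$\int_{y_i=b}|h|e^{-V}\le\frac C\sigma\Big(\int\big(h^2+r^{-1}|\nabla h|^2\big)\,d\nu\Big)^{1/2}.$$

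*Proof.* Let $g$ be the density of $y_i$, and put $\varepsilon=\sigma g(b)\le1$. The points within $2\sigma$ of the mean and at least $\sigma/8$ from $b$ carry mass at least $1/2$. One of them, $b'$, therefore has $g(b')\ge1/(8\sigma)$.

Apply Eq. 4 to the hyperplanes at $b$ and $b'$, for which $\min(\alpha_0,\alpha_1)\ge\varepsilon/(8\sigma)$. Taking $\phi=1$ and $\lambda=1/2$ gives $Ee^{r\rho^2/8}\le8/\varepsilon$, so $E\rho^2\le(8/r)\log(8/\varepsilon)$. Integrating Eq. 4 over $\lambda$ gives
$$\int_0^1E\phi(Y_\lambda)\,d\lambda\le\frac{64}\varepsilon\int\phi\,d\nu.$$
Since $|h(Y_0)|\le\int_0^1\big(|h(Y_\lambda)|+\rho|\nabla h(Y_\lambda)|\big)d\lambda$, the Cauchy–Schwarz inequality yields
$$g(b)E|h(Y_0)|\le\frac{8\sqrt\varepsilon}\sigma\Big(\|h\|_2+\sqrt{\tfrac8r\log\tfrac8\varepsilon}\,\|\nabla h\|_2\Big).$$
The left side is the required integral, and $\varepsilon\log(8/\varepsilon)$ is bounded. □

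The next proof uses the duality argument behind the $H^{-1}$ inequality of Klartag (2009) and Barthe and Klartag (2020).

**Lemma 4.** *Under any $r$-strongly log-concave law, for all thresholds $b_i$ and coefficients $a_i$,*
$$\operatorname{Var}\sum_i a_i\operatorname{sgn}(y_i-b_i)\le\frac Cr\sum_i\frac{a_i^2}{\operatorname{Var}y_i}.\tag{9}$$

*Proof.* Convolution with $N(0,\varepsilon I)$ produces a smooth, positive, $r/(1+r\varepsilon)$-strongly log-concave density. By taking limits, we may work in the setting of Lemma 3.

Let $F$ be the sum in Eq. 9, and let $\mathcal Lu=e^V\operatorname{div}(e^{-V}\nabla u)$. For $u\in C_c^\infty$, the divergence theorem and Bochner's identity give
$$-\int F\,\mathcal Lu\,d\nu=2\sum_ia_i\int_{y_i=b_i}\partial_iu\,e^{-V},$$
$$\int(\mathcal Lu)^2d\nu\ge\sum_i\int\big(r(\partial_iu)^2+|\nabla\partial_iu|^2\big)d\nu.$$
Applying Lemma 3 to each $h=\partial_iu$, we obtain
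$$\Big|\int F\,\mathcal Lu\,d\nu\Big|\le C\Big(\sum_i\frac{a_i^2}{r\operatorname{Var}y_i}\Big)^{1/2}\|\mathcal Lu\|_2.$$
The functions $\mathcal Lu$ are dense in the mean-zero subspace of $L^2(\nu)$ (Cordero-Erausquin, Fradelizi, and Maurey 2004). □

### Step 1: Bounding the Bit Correlations

To apply Lemma 4 to $\mu_s$, we need most conditional variances to stay away from zero. Put $c_0=1/50$ and $N_s=\#\{i:\sigma_i(s)<c_0\}$.

**Lemma 5.** *For $0<s\le1$ and $q\ge1$, $EN_s\le C_qks^q$.*

*Proof.* The four quintile points of $y_i$ are at least $1/5$ apart. Let $\phi_i^-$ fall linearly from 1 to 0 between the first two, and let $\phi_i^+$ rise from 0 to 1 between the last two. Extend both by constants. They are 5-Lipschitz and have means at least $1/5$.

If both conditional means are at least $1/10$, then $\mu_s$ puts mass at least $1/10$ on each side of a gap of length $1/5$, and $\sigma_i(s)\ge c_0$. Thus, for each index counted by $N_s$, one of the martingales $E_s\phi_i^\pm(y_i)$ has moved by at least $1/10$.

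Fix a sign, and split the integrand in Eq. 5 using $I-P_s$ and $P_s$. The first part has quadratic variation at most $3s$, so it exceeds $1/20$ in absolute value with probability at most $2e^{-c/s}$.

By Eq. 3, the matrix with rows $\operatorname{Cov}_t(\phi_i^\pm(y_i),y)$ has norm at most $5/t$. The second moments of the second parts therefore sum to at most $25\int_0^st^{-2}En_t\,dt$. Eq. 7 and Chebyshev's inequality finish the proof. □

*Proof of Theorem 2.* Let $G_s=\operatorname{Cov}_s z$ and $B_s=\operatorname{Cov}_s(z,y)$. By Eq. 5,
$$G=EG_t+\int_0^tE[B_sB_s^T]\,ds.\tag{10}$$
Separate the coordinates counted by $N_s$ and apply Lemma 4 to the others. This gives
$$G_s\preceq(C/s)I+R_s,\qquad R_s\succeq0,\qquad\operatorname{tr}R_s\le2N_s.\tag{11}$$
The Cauchy–Schwarz inequality gives $B_sA_s^{-1}B_s^T\preceq G_s$. Consequently,
$$B_s(I-P_s)B_s^T\preceq3G_s,\qquad B_sP_sB_s^T\preceq G_s/s.$$
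The matrix $B_sP_sB_s^T$ has rank at most $n_s$. By Eq. 11, its trace is therefore at most $Cn_s/s^2+2N_s/s$.

Insert these bounds into Eq. 10 with $t\le1$. For the term $3G_s$, use $\operatorname{tr}G_s\le k$ when $s\le t^q$, and Eq. 11 otherwise. Lemma 5 and Eq. 7 give
$$G\preceq(C_q/t)I+R,\qquad R\succeq0,\qquad\operatorname{tr}R\le C_qkt^q.$$
Hence at most $C_qkt^q$ eigenvalues of $G$ exceed $1+C_q/t$. This holds for all $t\le1$ and all $q$, so integrating the tail proves the theorem. □

### Step 2: Smoothing the Code

Higher moments require control of the conditional variances at large times. The next lemma shows that they are unlikely to fall much faster than $1/s$.

**Lemma 6.** *For $0<r<s$ and $u>0$,*
$$P\Big[\sigma_i(s)<\frac cu\sqrt{\frac rs}\,\sigma_i(r)\ \Big|\ \mathcal F_r\Big]\le Ce^{-u}.$$

*Proof.* Condition on $\mathcal F_r$, and put $\sigma=\sigma_i(r)$ and $h=s-r$. Then $\mu_s$ is the posterior for the prior $\mu_r$ and an observation $o=y+g/\sqrt h$, where $g$ is standard Gaussian. Let $\hat y(o)$ and $\hat\sigma(o)$ be the posterior mean and standard deviation of $y_i$. The set
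$$\Omega=\{(y,o):|y_i-\hat y(o)|>2u\hat\sigma(o)\}$$
has probability at most $e^{1-2u}$.

Apply Eq. 4 to the part of $\mu_r$ below the median of $y_i$ and the part above its upper quartile. Take $\lambda=\sqrt{r/(8s)}$. Then the law of $Y_\lambda$ is at most $4\mu_r$, and
$$Ee^{r\rho^2/8}\le4,\qquad(Y_\lambda-Y_0)_i\ge\lambda\sigma/4.$$

Let $o=Y_0+g/\sqrt h$. If $\hat\sigma(o)<\lambda\sigma/(16u)$, then $(Y_0,o)\in\Omega$ or $(Y_\lambda,o)\in\Omega$. The first event has probability at most $2e^{1-2u}$.

For the second, compare $o$ with $Y_\lambda+g/\sqrt h$. Given $Y_0,Y_1$, the Gaussian likelihood ratio has second moment $e^{h\lambda^2\rho^2}\le e^{r\rho^2/8}$. By Cauchy–Schwarz, the second event has probability at most $(4\cdot4e^{1-2u})^{1/2}$.

The half of $\mu_r$ above the median is handled symmetrically. □

We next represent Lipschitz functions as stochastic integrals, following the approach of Eldan and Lehec (2014). Concentration bounds like the second part of Eq. 12 are known (Bizeul 2023), but we also need the representation itself.

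**Lemma 7.** *Let $0\le r<t\le\infty$ and $p\ge2$. Let $F$ be an $L$-Lipschitz vector-valued function, where $F$ and $L$ may depend on $\mathcal F_r$. Then $F(v_t)-E_rF(v_t)=\int_r^tH_s\,dw_s$, where*
$$\int_r^t\|H_s\|^2ds\le\frac{L^2}r\quad(r>0),\qquad\Big\|\int_0^t\|H_s\|^2ds\Big\|_p\le CL^2\Big(p+\log^2k+\frac1t\Big)\quad(r=0).$$
*For scalar $F$, the $L^p$ norm of this difference, conditional on $\mathcal F_r$, is at most*
$$CL\sqrt{p/r}\quad(r>0),\qquad CL\sqrt{p\,(p+\log^2k+1/t)}\quad(r=0).\tag{12}$$

*Proof.* Suppose that $t<\infty$. Given $\mathcal F_s$, the vector $v_t$ has the law of
$$\big(\theta_s+(t-s)y+\sqrt{t-s}\,g\big)/t,\qquad y\sim\mu_s.$$
Thus $E_sF(v_t)$ is a smooth function of $(s,\theta_s)$ for $s<t$, and $H_s$ is its derivative in $\theta_s$. This derivative has one term from the argument of $F$ and one covariance term from $\mu_s$. A 1-Lipschitz function has $\mu_s$-variance at most $\min(1/s,\operatorname{tr}A_s)$. Therefore
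$$\|H_s\|\le\frac Lt+L\Big(1-\frac st\Big)\sqrt{\|A_s\|\min(1/s,\operatorname{tr}A_s)}\le\frac Ls.$$
For $t=\infty$, the same bound follows directly from Eq. 5. This settles the case $r>0$.

Let $\tau$ be the smaller of 1 and the first time at which $\|A_s\|\ge2$. Then
$$\int_0^\infty\|A_s\|\min(1/s,\operatorname{tr}A_s)\,ds\le\int_0^12\min(1/s,2k)\,ds+\frac1\tau\le C\log k+\frac1\tau.$$
By Eq. 6, $\|1/\tau\|_p\le C(p+\log^2k)$, which settles the case $r=0$. Eq. 12 follows from Eq. 8. □

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$, equals 1 on $[2,\infty)$, and has $|\chi'|\le2$.

**Lemma 8.** *For $s,\eta>0$, the vector $(\sigma_i(s))_i$ is a 1-Lipschitz function of $v_s$. The smoothed code $\big(\chi(\sigma_i(s)/\eta)\,m_{s,i}\big)_i$ is a $(C/\eta)$-Lipschitz function of $v_s$.*

*Proof.* The derivative of $E_s\phi$ with respect to $v_s$, in a unit direction $h$, is $s\operatorname{Cov}_s(\phi,\langle h,y\rangle)$. Its absolute value is at most $\sqrt{s\operatorname{Var}_s\phi}$.

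For a unit vector $a$, the derivative of $\sum_ia_i\sigma_i(s)$ has this form with
$$\phi=\sum_i\frac{a_i(y_i-E_sy_i)^2}{2\sigma_i(s)}.$$
Eq. 3 gives $\operatorname{Var}_s\phi\le1/s$, which proves the first claim.

For the smoothed code, differentiating the cutoffs contributes at most $2/\eta$. Differentiating $m_s$ corresponds to $\phi=\sum_ia_i\chi(\sigma_i(s)/\eta)z_i$, whose variance is at most $C/(s\eta^2)$ by Lemma 4. □

### Step 2: Bounding the Retrieval Rate

The following lemma treats the inner product of two smoothed codes. Its leading term involves only a covariance bound, so Lipschitz constants enter only the other terms.

**Lemma 9.** *Let $p\ge2$ and $U=\int H_s\,dw_s$, with $\big\|\int\|H_s\|^2ds\big\|_p\le\Lambda$. Let $U'$ be independent of $\mathcal F_\infty$, and let $\Gamma\succeq0$ be deterministic. Suppose that for every matrix $Q$,*
$$\big\||QU|\big\|_{2p}\le2\big(\operatorname{tr}Q\Gamma Q^T\big)^{1/2}+\omega\|Q\|,\tag{13}$$
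*and that the same holds for $U'$ with $\omega'$. Then*
$$\|\langle U,U'\rangle\|_p\le C\sqrt p\,\Big(\|\Gamma\|_F+\omega'\sqrt\Lambda+\|\Gamma\|^{1/2}\big(\omega+\sqrt{p\Lambda}\big)\Big).$$

*Proof.* Put $\Sigma=\int H_sH_s^Tds$. Apply Eq. 8 given $U'$, and then Eq. 13 for $U'$ given $\Sigma$:
$$\|\langle U,U'\rangle\|_p\le C\sqrt p\,\big\||\Sigma^{1/2}U'|\big\|_p\le C\sqrt p\,\Big(\|\operatorname{tr}\Sigma\Gamma\|_p^{1/2}+\omega'\sqrt\Lambda\Big).$$
Let $X_s=\Gamma^{1/2}E_sU$. Itô's formula gives
$$\operatorname{tr}\Sigma\Gamma=|X_\infty|^2-2\int\langle X_s,dX_s\rangle.$$
The last integral has quadratic variation at most $\sup_s|X_s|^2\,\|\Gamma\|\int\|H_s\|^2ds$. Eq. 8 and the inequalities of Hölder and Doob give
$$\|\operatorname{tr}\Sigma\Gamma\|_p\le C\big(\big\||X_\infty|\big\|_{2p}^2+p\|\Gamma\|\Lambda\big).$$
Now apply Eq. 13 with $Q=\Gamma^{1/2}$. □

**Theorem 10.** *For every $p\ge2$, $\|\langle z,z'\rangle\|_p\le C(\sqrt{pk}+p^2)$.*

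*Proof.* Put $\Psi=\sqrt{pk}+p^2$. The weighted arithmetic–geometric mean inequality gives
$$p^{3/2}k^{1/6}\le\Psi.\tag{14}$$
Call a random vector $e$ *negligible* if $\big\||e|_1\big\|_p\le C\Psi$. We will write $z$ as a negligible vector plus a bounded number of smoothed increments.

*Parameters.* Let $K=k^{1/100}$, $\ell=\log^2k$ and $J=395$. Set
$$s_{-1}=0,\qquad s_0=K^{-1},\qquad s_j=K^{j+5}\ \ (1\le j\le J),\qquad\eta_j=\frac{c_0}4\,\ell^{-j}\sqrt{s_0/s_j}.$$
Then $s_J=k^4$. Since $k$ is large, we may assume $\ell^{2J}\le\sqrt K$. With $\Lambda_j=1/(s_{j-1}\eta_j^2)$ for $j\ge1$, we have
$$\eta_1^{-1}\le CK^4,\qquad\Lambda_1\le CK^9,\qquad\Lambda_j\le CK^{5/2}\quad(j\ge2).\tag{15}$$
Let $f_j$ be the smoothed code of Lemma 8 for $(s_j,\eta_j)$, and put $\xi_j=f_j-E_{s_{j-1}}f_j$.

*The cost of smoothing.* Let $M_j=\#\{i:\sigma_i(s_j)<2\eta_j\}$, so that $|m_{s_j}-f_j|_1\le M_j$. Define
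$$g_j=\Big(\sum_i\Big(2-\frac{\sigma_i(s_j)}{2\eta_j}\Big)_+^2\Big)^{1/2}.$$
The sum runs over all $i$ when $j=0$, and over those with $\sigma_i(s_{j-1})\ge2\eta_{j-1}$ otherwise. Then $M_j\le g_0^2+\dots+g_j^2$.

Each summand is at most 4, and vanishes unless $\sigma_i(s_j)<4\eta_j$. Lemma 5 for $j=0$, and Lemma 6 with $u=c\ell$ for $j\ge1$, therefore give $E_{s_{j-1}}g_j^2\le C/k$.

By Lemma 8, $g_j$ is $1/(2\eta_j)$-Lipschitz in $v_{s_j}$. Eq. 12 gives $\|g_0^2\|_p\le Cp(p+K)$, and $\|g_j^2\|_p\le Cp\Lambda_j$ for $j\ge1$. Hence
$$EM_j\le C/k,\qquad\|M_j\|_p\le C(p^2+pK^9)\le C\Psi.\tag{16}$$
Conditional expectation contracts $L^p$, so each vector $m_{s_j}-m_{s_{j-1}}-\xi_j$ is negligible.

*Undecided bits.* For $s\in\{s_1,s_J\}$, put $\delta_s=\ell/\sqrt s$ and
$$\mathcal U_s=\{i:|E_sy_i-b_i|\le\delta_s\},\qquad T_s=\#\{i:|y_i-E_sy_i|\ge\delta_s\}.$$
The Euclidean norm of the vector with entries $(2|y_i-E_sy_i|/\delta_s-1)_+$ is at least $\sqrt{T_s}$, and is $(2/\delta_s)$-Lipschitz in $y$. Since $\sigma_i(s)\le s^{-1/2}$, its conditional second moment is at most $Cke^{-c\ell}$. Eq. 12 gives $\|T_s\|_p\le Cp$.

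Outside $\mathcal U_s$, we have $z_i=\operatorname{sgn}(E_sy_i-b_i)$ unless $i$ is counted by $T_s$. Writing $S_s=\#\{i:|y_i-b_i|\le2\delta_s\}$, we obtain
$$\sum_{i\notin\mathcal U_s}|z_i-m_{s,i}|\le2T_s+2E_sT_s,\qquad|\mathcal U_s|\le T_s+S_s.\tag{17}$$

For $s=s_J$, a union bound and the density bound for $n$-dimensional marginals give
$$P[S_s\ge n]\le(Ck^{3/2}\delta_s)^n\le e^{-n}.$$
Thus $z-m_{s_J}$ is negligible.

For $s=s_1$, consider the norm of the vector with entries $(2-|y_i-b_i|/(2\delta_s))_+$. It is at least $\sqrt{S_s}$, is $1/(2\delta_s)$-Lipschitz, and has second moment at most $C\delta_sk$. Eq. 12 with $r=0$ gives
$$\big\||\mathcal U_{s_1}|\big\|_p\le C\big(kK^{-5/2}+p^2K^6\big).\tag{18}$$

Let $\Pi$ be the coordinate projection onto $\mathcal U_{s_1}$. We have
$$z=m_{s_1}+\Pi(m_{s_J}-m_{s_1})+\Pi(z-m_{s_J})+(I-\Pi)(z-m_{s_1}).$$
The last two terms are negligible, and $m_0=0$. Therefore
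$$z=U+\sum_{j=2}^J\Pi\xi_j+e,\qquad U=\xi_0+\xi_1,\tag{19}$$
where $e$ is negligible. All entries of $U$ lie in $[-4,4]$.

*Late increments.* Fix $a\in[-4,4]^k$ and $j\ge2$. Given $\mathcal F_{s_{j-1}}$, the variable $\langle\Pi\xi_j,a\rangle$ is a centered function of $v_{s_j}$ with Lipschitz constant $C|\mathcal U_{s_1}|^{1/2}/\eta_j$. Eqs. 12, 15 and 18 bound its $L^p$ norm by $C(\sqrt{pk}+p^{3/2}K^5)$. By Eqs. 14 and 19,
$$\|\langle z-U,a\rangle\|_p\le C\Psi.$$

Construct $U'=\xi_0'+\xi_1'$ independently for $z'$. Since
$$\langle z,z'\rangle=\langle U,U'\rangle+\langle z-U,z'\rangle+\langle U,z'-U'\rangle,$$
it remains to bound $\langle U,U'\rangle$.

*Early increments.* Put $\Gamma=2G+I$. Theorem 2 with $q=2$ and $q=100$ gives $\|\Gamma\|_F\le C\sqrt k$ and $\|\Gamma\|\le CK$. Since $\operatorname{Cov}m_s\preceq G$, Eq. 16 gives $\operatorname{Cov}f_j\preceq\Gamma$.

By conditional Jensen's inequality,
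$$\big\||Q\xi_j|\big\|_{2p}\le2\big\||Q(f_j-Ef_j)|\big\|_{2p}.$$
The function $|Q(f_j-Ef_j)|$ is $C\|Q\|/\eta_j$-Lipschitz, and its mean is at most $(\operatorname{tr}Q\Gamma Q^T)^{1/2}$. Lemma 7 therefore verifies the hypotheses of Lemma 9 with these parameters:

| Vector | $\Lambda$ | $\omega$ |
|---|---|---|
| $\xi_0$ | $C(p+K)$ | $C\sqrt{p(p+K)}$ |
| $\xi_1$ | $CK^9$ | $CpK^5$ |

Lemma 9 gives
$$\|\langle\xi_0,\xi_0'\rangle\|_p\le C\big(\sqrt{pk}+p(p+K)\big).$$
In each of the other three products, take $\xi_1$ or $\xi_1'$ as the stochastic integral in Lemma 9. The resulting bound is $C(\sqrt{pk}+p^{3/2}K^{10})$. By Eq. 14, all four bounds are at most $C\Psi$. □

*Proof of the upper bound in Theorem 1.* Take $p=c\psi$, with $c$ small enough that the bound of Theorem 10 is at most $2\Delta/e$. If $p\ge2$, Eq. 1 and Markov's inequality give $\mathrm{RR}\le e^{-p}$. If $p<2$, the claim holds for any $C\ge e^2$. □

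## Worst-Case Data

*Proof of the lower bound in Theorem 1.* For Gaussian data, $d_H(z,z')$ is binomial with parameters $k$ and $1/2$. The standard lower bound for its tail gives $\mathrm{RR}\ge ce^{-C\Delta^2/k}$. It remains to construct data with $\mathrm{RR}\ge ce^{-C\sqrt\Delta}$.

Let $a$ be uniform on $[-\sqrt3,\sqrt3]^k$, and let $\bar a$ be the average of its coordinates. Let $\zeta$ be independent of $a$, with the Laplace density $2^{-1/2}e^{-\sqrt2|\zeta|}$. Define
$$y=a+\frac t{\sqrt k}\mathbf 1,\qquad t=\zeta-\sqrt k\,\bar a.\tag{20}$$
This replaces the component of $a$ along the main diagonal by $\zeta$. The vector $y$ is symmetric, isotropic and log-concave. Thus $W=I$ is a UCA transformation for $x=y$, and all medians are zero.

The event $\sqrt k|\bar a|\le4$ has probability at least $15/16$. On it, the conditional density of $t$ given $a$ is at least $e^{-4\sqrt2}$ times the Laplace density. On this event and its counterpart for the second data point, we may therefore treat $t,t'$ as Laplace variables independent of $a,a'$, at the cost of a factor $e^{-8\sqrt2}$.

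In this comparison model, $t,t'\ge\sqrt{6\Delta}$ has probability $\frac14e^{-2\sqrt{12\Delta}}$. Given such $t,t'$, all bits are independent, with means at least $\sqrt{2\Delta/k}$. Each position then disagrees with probability at most $\gamma/k$. A binomial variable with integer mean $\gamma$ has median $\gamma$, so $d_H\le\gamma$ with probability at least $1/2$. Removing the two exceptional events gives
$$\mathrm{RR}(I,\gamma)\ge e^{-8\sqrt2}\cdot\tfrac14e^{-2\sqrt{12\Delta}}\cdot\big(\tfrac12-\tfrac18\big)\ge ce^{-7\sqrt\Delta}.\qquad\square$$

The method of Sohn, Kim, and Kim (2016) can select exactly this transformation. It does so, up to signs and order, whenever the differences of similar pairs have a diagonal covariance matrix with distinct entries.

## Discussion

### Comparison with Other Guarantees

Decorrelation alone gives no useful bound. Let $y=\pm\delta\mathbf 1$ with total probability $1-\varepsilon$, where $\delta^2k<1$ and the sign is fair. Otherwise, let $y$ be a centered Gaussian vector whose covariance makes the mixture isotropic. The bits are balanced at threshold zero, yet $\mathrm{RR}(I,0)\ge(1-\varepsilon)^2/2$. Some assumption on the shape of the data is therefore necessary.

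For log-concave data, Theorem 2 gives $\|G\|\le C_qk^{1/q}$ for every $q$. The number of ones in a code thus has standard deviation at most $k^{1/2+o(1)}$, compared with about $k^{2/3}$ from Lipschitz approximation. The improvement comes from Lemma 4, which uses the Hessian term of Bochner's identity.

Shannon entropy does not detect the loss in Theorem 1. A recent preprint (OpenAI 2026) states that an isotropic log-concave vector in $\mathbb R^k$ has differential entropy $h(y)\ge k$. Granting this result, which our proofs do not use, data processing gives
$$k\log2-H(z)\le\sum_ih(y_i)-h(y)\le\tfrac k2\log(2\pi/e).$$
Every UCA code for log-concave data then carries at least $0.39k$ bits of Shannon entropy. By Theorem 1, the collision entropy $-\log\mathrm{RR}(W,0)$ is only $\Theta(\sqrt k)$ in the worst case.

## Conclusion

We have determined the worst-case retrieval rate of UCA codes for log-concave data, up to universal constants in the exponent and the prefactor. It has the binomial form for $\Delta\le k^{2/3}$ and a stretched-exponential form beyond that point. At a fixed relative threshold, replacing independent bits by uncorrelated projections therefore raises the worst-case code length from order $\log N$ to order $\log^2N$. The constants in our upper bound are large, and we have not tried to optimize them.

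## References

Barlow, M. T., and Yor, M. 1982. Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times. *J. Funct. Anal.* 49:198–229.

Barthe, F., and Klartag, B. 2020. Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* 64:1–31.

Bizeul, P. 2023. On the log-Sobolev constant of log-concave measures. arXiv:2306.12997.

Bobkov, S. G., and Götze, F. 2010. Concentration of empirical distribution functions with applications to non-i.i.d. models. *Bernoulli* 16:1385–1414.

Brascamp, H. J., and Lieb, E. H. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22:366–389.

Cordero-Erausquin, D.; Fradelizi, M.; and Maurey, B. 2004. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214:410–427.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23:532–569.

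Eldan, R., and Lehec, J. 2014. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*. Springer.

Gong, Y., and Lazebnik, S. 2011. Iterative quantization: A procrustean approach to learning binary codes. In *CVPR*, 817–824.

Guan, Q. 2024. A note on Bourgain's slicing problem. arXiv:2412.09075.

Ishikawa, K.; Sato, I.; and Ambai, M. 2015. Pairwise rotation hashing for high-dimensional features. arXiv:1501.07422.

Klartag, B. 2009. A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Related Fields* 145:1–33.

Klartag, B., and Lehec, J. 2024. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.

Klartag, B., and Lehec, J. 2025. Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Latała, R. 2011. Order statistics and concentration of $\ell_r$ norms for log-concave vectors. *J. Funct. Anal.* 261:681–696.

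Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30:307–358.

McCann, R. J. 1997. A convexity principle for interacting gases. *Adv. Math.* 128:153–179.

Morvan, A., et al. 2018. On the needs for rotations in hypercubic quantization hashing. arXiv:1802.03936.

OpenAI. 2026. A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math.

Paouris, G. 2006. Concentration of mass on convex bodies. *Geom. Funct. Anal.* 16:1021–1049.

Sohn, S.; Kim, H.; and Kim, J. 2016. Supervised hashing via uncorrelated component analysis. In *AAAI*.

Weiss, Y.; Torralba, A.; and Fergus, R. 2008. Spectral hashing. In *NIPS*, 1753–1760.

Xiao, W. 2026. Covariance structure and coordinate heterogeneity govern binary quantization of contrastive embeddings. arXiv:2605.17524.
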